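# On Marginal Maximum Likelihood for the Beta Prime Prior: A Sharp Threshold for Sparse Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bai and Ghosh estimate both hyperparameters of the normal-beta prime prior by marginal maximum likelihood (MML), so that it can adapt to sparse and dense regressions. They asked whether the resulting posterior keeps the near-minimax contraction rate. We show that it does not: under their regularity conditions it can be inconsistent, even when every nonzero coefficient equals one. For Gaussian designs and strong signals, we locate the boundary between success and failure, including its constant. On one side the posterior contracts, at the near-minimax rate once there are at least $\log p$ signals. On the other it erases every signal, and it can drive the error variance to zero and interpolate the data. No unimodal shrinkage prior whose marginal likelihood is competitive with ridge regression can cross this boundary.

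*Keywords:* empirical Bayes, high-dimensional regression, phase transition, posterior contraction, shrinkage priors.

## 1 Introduction

### 1.1 Background

We work with the Gaussian linear model
$$y=X\beta+\sigma\varepsilon,\qquad \varepsilon\sim N(0,I_n),\tag{1.1}$$
where $X$ has $p\gg n$ columns and both $\beta$ and $\sigma^2$ are unknown. A normal scale-mixture prior takes $\beta_j\sim N(0,\sigma^2w_j)$ with independent local variances $w_j$.

Bai and Ghosh [1] give the $w_j$ a beta prime distribution with parameters $(a,b)$. This normal-beta prime (NBP) family contains both sparse and diffuse priors. Using results of Song and Liang [2], they show that suitable fixed hyperparameters give the contraction rate $\sqrt{s\log p/n}$ at an $s$-sparse truth. In practice they recommend the *self-adaptive* NBP model, in which MML selects $(a,b)$ and so decides how sparse the regression is. Their final section asks whether this model attains the same rate under the same conditions.

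Earlier work gives some reason to expect that it does. For normal means, MML estimation of a sparsity parameter is adaptive [3, 4], although with a Laplace slab the full posterior can be suboptimal while its mean and median remain optimal [5]. Rousseau and Szabó [6] give a general theory of MML posteriors, and Zhang and Gao [7] obtain the sparse regression rate for an empirical Bayes spike-and-slab prior. Recent work on estimating priors in regression [8, 9] assumes randomly drawn coefficients. These results do not say what happens at a fixed sparse truth when sparse and dense priors compete.

We show that the dense priors can win. Many tiny coefficients can combine correlated inactive covariates into a copy of the signal. What remains of those covariates resembles noise and can be offset by lowering $\sigma^2$. This explanation avoids the cost $s\log(p/s)$ that an exchangeable prior pays for locating the support.

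Parts of this mechanism are known. A dense signal is hard to distinguish from noise when $p\gg n^2$ [10, 11], many weak covariates act as an implicit ridge penalty [12, 13], and conjugate priors can underestimate $\sigma^2$ [14]. We determine what these effects do to the marginal likelihood and the posterior:

- We answer the question of [1] in the negative. For an essentially arbitrary design, we bound the number of true variables that the posterior can find. We then construct designs satisfying the conditions of [1] on which the estimation error diverges.
- For Gaussian designs and strong signals, we prove that success depends on whether an explicit quantity $D$ exceeds $s\log(p/s)$. The positive half needs no restriction or penalty on $(a,b)$. In the negative half we also find the fraction of the noise that is fitted as signal.
- We show that the same threshold is a barrier for a large class of empirical and hierarchical Bayes procedures.

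### 1.2 Notation

The true parameters are $\beta_0$ and a fixed $\sigma_0>0$, and $\mathbb P_0$ is the true law of the data. The support of $\beta_0$ is $S$, with $|S|=s$. We put
$$K=s\log p.$$
The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\|\cdot\|_F$ the Frobenius norm. We write $\|v\|_{(s)}$ for the Euclidean norm of the $s$ largest entries of $v$ in absolute value. Constants $c,C>0$ do not depend on $n$ and may change between lines. "With high probability" (w.h.p.) means with $\mathbb P_0$-probability tending to one.

## 2 The Self-Adaptive NBP Model

For $\theta=(a,b)\in(0,\infty)^2$, the NBP prior $\Pi_\theta$ is
$$\beta_j\mid w_j,\sigma^2\sim N(0,\sigma^2w_j),\qquad w_j\overset{iid}{\sim}\frac{w^{a-1}(1+w)^{-a-b}}{\mathsf B(a,b)},\qquad \sigma^2\sim\mathcal{IG}(c_0,d_0),\tag{2.1}$$
where $c_0,d_0>0$ are fixed. Equivalently, $w_j$ is a ratio $Y_a/Y_b$ of independent unit-rate gamma variables with shapes $a$ and $b$.

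The *ridge prior* $\Pi^w$ replaces every $w_j$ by a constant $w$. It is the limit of $\Pi_{(wb,b)}$ as $b\to\infty$.

Let $m_\theta(y)$ be the marginal likelihood. Its supremum is finite but need not be attained. We therefore call $\hat\theta$ an *MML estimate* if
$$m_{\hat\theta}(y)\ge p^{-1}\sup_{\theta\in(0,\infty)^2}m_\theta(y).\tag{2.2}$$
Our results hold for every such estimate, including any exact maximizer. A statement about $(\beta,\sigma^2)$ holds *a posteriori* if its probability under $\Pi_{\hat\theta}(\cdot\mid y)$ tends to one in $\mathbb P_0$-probability.

## 3 Posterior Inconsistency Under Fixed Designs

### 3.1 A Bound for General Designs

The price of imitating the truth with a ridge prior is measured by a Kullback–Leibler divergence:
$$R(t,\sigma)=\mathrm{KL}\big(N(X\beta_0,\sigma_0^2I)\,\big\|\,N(0,\sigma^2I+tXX^\top)\big).$$
Let $\mathcal R$ be its infimum over $t>0$ and $\sigma^2\in[\sigma_0^2/\log p,\sigma_0^2]$. Let $\mathrm{Top}(\beta)$ index the $s$ largest values of $|\beta_j|$.

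**Theorem 3.1.** *Suppose that*
$$p\ge n,\quad s\to\infty,\quad K=o(n),\quad 1\le\|X_j\|^2\le p^2\ \text{ for all } j,\quad \|X\beta_0\|^2/K\to\infty.\tag{3.1}$$
*Then for every $\eta>0$, a posteriori*
$$|\mathrm{Top}(\beta)\cap S|\le\frac{\mathcal R+\eta K}{\log(p/s)}.$$

*Proof.* See Appendix A.2.

### 3.2 A Counterexample

**Regularity conditions.** The assumptions of [1, Theorem 3.1] are the following.

- **(A1)** The entries of $X$ lie in $[-1,1]$.
- **(A2)** $p/n\to\infty$.
- **(A3)** There are $t_0>0$ and $\bar p$, with $\bar p/s\to\infty$, such that $\|Xv\|^2\ge t_0n\|v\|^2$ for every $\bar p$-sparse $v$.
- **(A4)** $K=o(n)$.
- **(A5)** $\|\beta_0\|_\infty$ is at most polynomial in $p$.

**Theorem 3.2.** *Let $q=q_n$ be powers of two with $q/n\to\infty$ and $\log q\le n^{1/4}$. Put $s=\lfloor(\log q)^{1/4}\rfloor$ and $p=q+s$. Let $\beta_0$ have its first $s$ entries equal to one and the others zero. There are designs satisfying (A1)–(A5) such that, for all $\sigma_0,c_0,d_0>0$, a posteriori*
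$$\|\beta-\beta_0\|^2\ge s/5.$$

*Proof.* See Appendix A.2.

On these designs the near-minimax rate $K/n$ tends to zero, whereas the squared error under MML tends to infinity. The failure occurs however slowly $p/n$ grows.

## 4 A Sharp Threshold Under Gaussian Designs

### 4.1 Preliminaries

Now let the rows of $X$ be independent copies of a centered Gaussian vector, so that $\mathbb P_0$ also covers the design. Regressing the inactive covariates on the active ones gives
$$X_{S^c}=X_S\Gamma+\Xi,$$
with $\Xi$ independent of $X_S$. Let $\Psi$ be the block-diagonal covariance matrix of a row of $[X_S,\Xi]$, and let $\Lambda=I_s+\Gamma\Gamma^\top$.

**Regularity conditions.** For some fixed $\kappa\in[0,1/2)$:

- **(B1)** The eigenvalues of $\Psi$ lie in $[c,C]$, the columns of $\Gamma$ have norm at most $C$, and $\Lambda$ has condition number $n^{o(1)}$.
- **(B2)** $p/n\to\infty$, $p\le n^C$, $s\to\infty$ and $s\le n^{(1-2\kappa)/20}$.
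- **(B3)** $\|\beta_0\|_\infty\le C$, and $|\beta_{0j}|=n^{-\kappa+o(1)}$ uniformly over $j\in S$.

Condition (B3) places the signals far above the detection level $\sqrt{\log p/n}$. Define
$$Q=\beta_{0S}^\top\Lambda^{-1}\beta_{0S},\qquad L=\frac{Q\operatorname{tr}\Psi}{\sigma_0^2},\qquad p_*=\frac{(\operatorname{tr}\Psi)^2}{\operatorname{tr}\Psi^2},$$
and
$$D(r)=\frac{L}{2r}+\frac{n^2r^2}{4p_*},\qquad D=\min_{0<r\le1}D(r).\tag{4.1}$$
The minimum is attained at $r_*=\min\{1,(Lp_*/n^2)^{1/3}\}$.

Here $r$ is the fraction of the noise variance assigned to small coefficients. The first term of $D(r)$ is the cost of making those coefficients reproduce the signal. The second measures how well the data can distinguish them from noise.

### 4.2 The Threshold

**Theorem 4.1.** *Assume (B1)–(B3), and put $\zeta=(1-2\kappa)/7$.*

*(i) If $\liminf D/\{s\log(p/s)\}>1$, then for some constant $M$, a posteriori*
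$$\|X(\beta-\beta_0)\|^2\le M(s+\log p)\log p,\qquad|\sigma^2-\sigma_0^2|\le M\sqrt{K/n}.$$
*Suppose also that $s\ge\log p$ and $\|\Gamma v\|\le C\|v\|$ for all $s$-sparse $v$. Then a posteriori*
$$\|\beta-\beta_0\|\le M\sqrt{s\log p/n},\qquad\|\beta-\beta_0\|_1\le Ms\sqrt{\log p/n}.$$

*(ii) If $\limsup D/\{s\log(p/s)\}<1$, then a posteriori*
$$\|\beta\|_\infty\le n^{-\zeta}\min_{j\in S}|\beta_{0j}|.$$

*(iii) If, in addition to the hypothesis of (ii), $\liminf D/K>0$, then for every $\eta>0$, a posteriori*
$$\Big|\frac{\|X(\beta-\beta_0)\|^2}{n\sigma_0^2r_*}-1\Big|\le\eta,\qquad \Big|\frac{\sigma^2}{\sigma_0^2}-(1-r_*)\Big|\le\eta,\qquad \Big|\frac{\|y-X\beta\|^2}{n\sigma_0^2}-(1-r_*)\Big|\le\eta.$$

*(iv) If $\hat\theta$ and the supremum in (2.2) are restricted to $b\le\sqrt n$, then (i) holds without its hypothesis on $D$.*

*Proof.* See Appendix A.4.

The extra condition on $\Gamma$ in (i) follows from the population version of (A3), applied to the vector $(-\Gamma v,v)$.

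Part (ii) also applies to the coordinatewise posterior median, the point estimator used in [1]. Thus the estimator misses every signal, in contrast with the phenomenon in [5]. When $r_*=1$, part (iii) says that the posterior asymptotically interpolates the data.

### 4.3 Other Shrinkage Priors

**Theorem 4.2.** *Assume (B1)–(B3) and $\limsup D/\{s\log(p/s)\}<1$. Let $\mathcal Q$ be a deterministic collection of $e^{o(K)}$ priors. Suppose each is a mixture of laws under which $\sigma$ is fixed and the $\beta_j$ are i.i.d., symmetric and unimodal, with an atom at zero allowed.*

*Let $\hat\Pi\in\mathcal Q$ be chosen from the data so that its marginal likelihood is at least $e^{-o(K)}$ times that of every ridge prior $\Pi^w$ with $p^{-3}\le w\le1$. Then for some $\eta>0$,*
$$\hat\Pi\big(\#\{j\in S:|\beta_j|<|\beta_{0j}|/2\}\ge\eta s\ \big|\ y\big)\to1\quad\text{in }\mathbb P_0\text{-probability}.$$

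*Proof.* See Appendix A.4.

For example, take $\beta_j\sim(1-\pi)\delta_0+\pi N(0,\sigma^2w)$, with the variance prior of (2.1). Let $(\pi,w)$ range over a grid of polynomial size containing the points $(1,(1+1/n)^{-k})$, $k\ge0$, down to $w=p^{-3}$. The theorem applies whether we maximize over this grid or place a uniform hyperprior on it.

### 4.4 Illustration of the Threshold

*Well-conditioned covariates.* Suppose the full covariance matrix has eigenvalues in $[c,C]$, as in the autoregressive designs simulated in [1]. Then $\|\Gamma\|\le C$ and $D\ge cp\|\beta_0\|^2\gg K$. Part (i) applies, and unrestricted MML succeeds.

*Hub covariates.* Let $\Psi=I$, and divide the inactive variables evenly among the active ones. Let each equal $\rho$ times its active variable plus independent noise, where $\rho\le1$ and $\rho^2p/s\to\infty$. With $\mathrm{SNR}=\|\beta_0\|^2/\sigma_0^2$, we have $L\sim s\,\mathrm{SNR}/\rho^2$. The threshold is then as follows.

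| Regime | Critical SNR |
|---|---|
| $p\ge n^2$ | $2\rho^2\log(p/s)$ |
| $pK\ll n^2$ | $(4/3)^{3/2}\rho^2\log^{3/2}(p/s)\,\sqrt{ps}/n$ |

For fixed $\rho$ and $p\ge n^2$, every fixed positive SNR lies in the failure region.

Alternatively, take $p\ge n^2$, $s=\lceil\log p\rceil$, $\rho^2=1/s$ and equal signals. All pairwise correlations then tend to zero, and the extra conditions in (i) hold. For fixed $\mathrm{SNR}>2$ the posterior is near-minimax. For fixed $0<\mathrm{SNR}<2$ it misses every signal and interpolates the data.

## 5 Concluding Remarks and Future Work

The ability to fit dense signals can cost a prior the ability to recover sparse ones. In particular, overwhelming marginal likelihood evidence for a dense prior is compatible with an exactly sparse truth and strong signals. This matters when such evidence is used to judge sparsity, as in [15].

Our results concern approximate global maximizers, and an EM algorithm may stop elsewhere. The sharp threshold is proved only under (B1)–(B3). We do not determine the behavior at the threshold itself, for signals near the detection level, or for larger $s$. It also remains open whether the posterior mean predicts new observations well in the failure region.

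## Appendix A: Proofs of Main Theorems

We use the testing and prior-mass method of [16], keeping the leading constants in both bounds. We need three standard inequalities, valid for $0<\eta<1$.

- **Gamma tails.** $P(|Y_a/a-1|>\eta)\le2e^{-a\eta^2/4}$.
- **Chernoff** [17]. Suppose independent positive semidefinite $k\times k$ matrices have norms at most $\xi$, and their means sum to $I$. Their sum differs from $I$ by more than $\eta$ in norm with probability at most $2ke^{-\eta^2/(3\xi)}$.
- **Chi-square tails** [18]. A weighted sum of independent $\chi^2_1$ variables, with weights in $[0,\xi]$ summing to one, differs from one by more than $\eta$ with probability at most $2e^{-\eta^2/(16\xi)}$.

### A.1 Two Lemmas for General Designs

Assume (3.1), w.h.p. if the design is random. Let $\mathbb P_{\beta,\sigma}$ be the law of the data under (1.1). Let $f_{\beta,\sigma}$ be the density of $y$ given $X$, and put $f_0=f_{\beta_0,\sigma_0}$.

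For a prior $\Pi$ and a parameter set $E$, possibly depending on the data, define
$$M_\Pi(E)=\int_E\frac{f_{\beta,\sigma}}{f_0}\,d\Pi.$$
We omit $E$ when it is the whole space, and write $M_\theta$ for $M_{\Pi_\theta}$. The posterior probability of $E$ is $M_\Pi(E)/M_\Pi$.

Given a data event $A$ with $\mathbb P_0(A)\to1$, put
$$W_\Pi(E)=\mathbb E_0[1_AM_\Pi(E)]=\int\mathbb P_{\beta,\sigma}\big(A\cap\{(\beta,\sigma)\in E\}\big)\,d\Pi.$$

**Lemma A.1.** *Let $\mathcal P$ consist of all NBP and ridge priors. With high probability,*
$$\sup_\theta M_\theta(E)\le p^{32}\sup_{\Pi\in\mathcal P}W_\Pi(E)+e^{-3K}.$$
*The same holds with both suprema restricted to NBP priors with $b\le\sqrt n$.*

*Proof.* We first discard extreme local variances. We have $f_0\ge e^{-Cn}$ w.h.p., and the prior mean of $\sigma^{-n}$ is at most $e^{n\log n}$. After integrating out $\beta$ and $\sigma$, the likelihood ratio is therefore at most
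$$e^{2n\log n}\det\{I+X\operatorname{diag}(w)X^\top\}^{-1/2}\le e^{2n\log n}(1+\max_jw_j)^{-1/2}.$$
The set $\{\max w_j>e^{p^2}\}$ thus contributes at most $e^{-p^2/3}$ to $M_\theta$. So does any set of $w$ with prior probability at most $e^{-p^2}$.

If $\max w_j<e^{-p^2}$, the covariance of $y$ lies between $\sigma^2I$ and $(1+1/n)\sigma^2I$. The likelihood ratio is then at most
$$e^{1/2}\sup_\sigma\frac{f_{0,\sigma}}{f_0}=\exp\Big\{-\frac n2\log\frac{\|y\|^2}{\sigma_0^2\|\varepsilon\|^2}+O_P(1)\Big\}\le e^{-c\min(n,\|X\beta_0\|^2)}$$
w.h.p. These three discarded sets together contribute at most $e^{-3K}$, uniformly in $\theta$.

We next dominate the rest of $\Pi_\theta$, as a law of $(\beta,\sigma)$, by $e^2\Pi'$, where $\Pi'$ lies in a fixed set of at most $p^{30}$ priors from $\mathcal P$.

*Case 1: $\min(a,b)\le p^6$ and $|\log a|,|\log b|\le p^3$.* Round $\log a$ and $\log b$ down to multiples of $p^{-11}$, obtaining $(a',b')$. The ratio of the two beta prime densities is at most $\mathsf B(a',b')/\mathsf B(a,b)$. The trigamma bound $\psi'(x)\le x^{-1}+x^{-2}$ gives
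$$|\partial_{\log a}\log\mathsf B|\le1+a\log(1+b/a)\le3p^9,$$
and likewise for $b$. The density ratio is thus at most $e^{1/p}$, and $\Pi_\theta\le e\,\Pi_{(a',b')}$.

*Case 2: $\min(a,b)>p^6$.* By the gamma tail bound, all $\log w_j$ lie within $1/p$ of $\log(a/b)$, except with probability $e^{-p^2}$. If $|\log(a/b)|>p^2+1$, everything has been discarded. Otherwise, choose $w=e^{k/p}$, $k\in\mathbb Z$, so that $w_j\le w\le e^{3/p}w_j$ throughout this event. Comparison of normal densities gives domination by $e^{3/2}\Pi^w$.

*Case 3: all other $\theta$.* We claim that $P(|\log w_1|\le p^2)\le e^{-p^3/2}$, so that everything has been discarded. By the symmetry $w\mapsto1/w$, assume $a\le b$. If $a<e^{-p^3}$, the density of $\log Y_a$, and hence that of $\log w_1$, is at most $2a$. Otherwise $a\le p^6$ and $b>e^{p^3}$, and we apply Markov's inequality to $Ew_1=a/(b-1)$.

Markov's inequality for the sum of $1_AM_{\Pi'}(E)$ over the fixed set finishes the proof. If $b\le\sqrt n$, Case 2 does not occur and $b'\le b$. ∎

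**Lemma A.2.** *Condition on $X$. If $\sigma^2\in[\sigma_0^2/\log p,\sigma_0^2]$ and $R(t,\sigma)=O(K)$, then w.h.p.*
$$\sup_\theta M_\theta\ge M_{\Pi^{t/\sigma^2}}\ge e^{-R(t,\sigma)-o(K)}.$$

*Proof.* The first inequality follows by bounded convergence along $a=bt/\sigma^2$, $b\to\infty$.

Put $V=\sigma^2I+tXX^\top$ and $Z=\log\{f_0(y)/N(y;0,V)\}$. The interval $[\sigma^2,(1+1/n)\sigma^2]$ has prior probability at least $p^{-C}$. On it, the ridge density of $y$ is at least $e^{-1/2}N(y;0,V)$. Hence $M_{\Pi^{t/\sigma^2}}\ge p^{-C}e^{-Z}$.

Let $x_i\le\log p$ be the eigenvalues of $\sigma_0^2V^{-1}$, and put $\mu=X\beta_0$. Then $\mathbb E_0Z=R(t,\sigma)$. The inequality $(x-1)^2\le2\max(1,x)(x-1-\log x)$ gives
$$\operatorname{Var}Z=\tfrac12\sum_i(x_i-1)^2+\sigma_0^2\mu^\top V^{-2}\mu\le2R(t,\sigma)\log p=o(K^2).$$
Apply Chebyshev's inequality, and note that $\log p=o(K)$. ∎

### A.2 Proofs for Fixed Designs

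**Proof of Theorem 3.1.** The claim is trivial if $\mathcal R>K$. Otherwise Lemma A.2 gives $M_{\hat\theta}\ge e^{-\mathcal R-o(K)}$ w.h.p.

Under every $\Pi\in\mathcal P$, the set $\mathrm{Top}(\beta)$ is a uniformly distributed $s$-subset. Thus
$$W_\Pi(|\mathrm{Top}(\beta)\cap S|\ge k)\le2^s(s/p)^k.$$
For $k\ge(\mathcal R+\eta K)/\log(p/s)$, this is at most $e^{-\mathcal R-\eta K+o(K)}$. Apply Lemma A.1. ∎

**Proof of Theorem 3.2.** Choose $n+s$ distinct rows of a $q\times q$ Hadamard matrix at random. Let $\Xi$ consist of the first $n$ rows, and let $\Gamma$ be $\rho=s^{-3/2}$ times the other $s$. Let $Z$ be an $n\times s$ matrix of independent random signs.

Hoeffding's inequality also holds for sampling without replacement [19]. There is therefore a realization in which distinct columns of $[Z,\Xi]$ have inner products at most $\sqrt{6n\log p}$ in absolute value. Fix it. By Gershgorin's theorem, the Gram matrix of any $2s^2$ columns has eigenvalues in $[n/2,2n]$. Define
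$$X=\tfrac12[Z,\ Z\Gamma+\Xi].$$

Conditions (A1), (A2), (A4) and (A5) are immediate. If $v$ is $s^2$-sparse, then $\|\Gamma v_{S^c}\|\le\|v_{S^c}\|$, so
$$\|Xv\|^2\ge\frac n8\big(\|v_S+\Gamma v_{S^c}\|^2+\|v_{S^c}\|^2\big)\ge\frac n{24}\|v\|^2.$$
This proves (A3) with $\bar p=s^2$, and (3.1) follows.

Orthogonality of the Hadamard rows gives $4XX^\top=(1+q\rho^2)ZZ^\top+qI$. Take $\sigma^2=\sigma_0^2/2$ and $t=2\sigma_0^2/q$. Then
$$\sigma^2I+tXX^\top=\sigma_0^2(I+\lambda ZZ^\top),\qquad\rho^2/2\le\lambda\le1.$$
Since $s^4\le\log p$,
$$\mathcal R\le\frac s2\log(1+2n)+\frac{s}{8\lambda\sigma_0^2}\le\big(\tfrac12+o(1)\big)K.$$

By Theorem 3.1, a posteriori at least $2s/5$ active indices lie outside $\mathrm{Top}(\beta)$. Pair each such $j$ with a distinct inactive $j'\in\mathrm{Top}(\beta)$. Because $|\beta_{j'}|\ge|\beta_j|$, each pair contributes $(\beta_j-1)^2+\beta_{j'}^2\ge1/2$ to the squared error. ∎

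### A.3 Four Lemmas for Gaussian Designs

Assume (B1)–(B3). Then (3.1) holds w.h.p., and
$$K\le n^{0.35\zeta+o(1)},\qquad|\beta_{0j}|=n^{-1/2+3.5\zeta+o(1)}\quad(j\in S).$$
Write $\lambda_-$ and $\lambda_+$ for the extreme eigenvalues of $\Lambda$. We have
$$\lambda_+\le Cp,\qquad Q\lambda_\pm=s\,n^{-2\kappa+o(1)}.\tag{A.1}$$

Put
$$U=[X_S,\Xi],\qquad\delta=\beta_{S^c},\qquad\alpha=\beta_S+\Gamma\delta,\qquad\Delta=(\alpha-\beta_{0S},\delta),$$
so that $X(\beta-\beta_0)=U\Delta$. Also put $v=\sigma^2+\Delta^\top\Psi\Delta$, $N=s+\log p$, $H=s(\tfrac12-\kappa)\log n$, and
$$\mathcal C=\sum_{j\in S}\log\frac{p\sqrt n\,|\beta_{0j}|\log n}{s}=s\log(p/s)+H+o(K).$$
The term $H$ is the cost of fitting $s$ coefficients to accuracy $n^{-1/2}$. Both the sparse and the dense explanation pay it.

**Lemma A.3 (tests).** *There are events $A$ with $\mathbb P_0(A)\to1$, and $\epsilon=C\sqrt{K/n}$, with the following properties. Outside*
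$$G=\{|v-\sigma_0^2|\le\epsilon,\ \|\Delta\|_{(s)}\le\epsilon\},$$
*we have $\mathbb P_{\beta,\sigma}(A)\le e^{-3K}$. Uniformly on $G$,*
$$\mathbb P_{\beta,\sigma}(A)\le\exp(Cs-cn\|\Delta_S\|^2),\tag{A.2}$$
$$\mathbb P_{\beta,\sigma}(A)\le\exp\Big[-\min\Big\{\frac{n^2\|\Psi\Delta\|^4}{4\sigma_0^4\operatorname{tr}\Psi^2},\,3K\Big\}+o(K)\Big].\tag{A.3}$$

*Proof.* Let $\tilde y=y-X\beta_0$ and $z=U^\top\tilde y/\|\tilde y\|$. Under $\mathbb P_{\beta,\sigma}$, we have $\|\tilde y\|^2\sim v\chi_n^2$. Gaussian conditioning gives
$$z\mid\tilde y\sim N(m,\Psi'),\qquad m=\|\tilde y\|\Psi\Delta/v,\qquad\Psi'=\Psi-\Psi\Delta\Delta^\top\Psi/v.$$
Let $A$ be the event that
$$\Big|\frac{\|\tilde y\|^2}{n\sigma_0^2}-1\Big|\le\sqrt{K/n},\qquad\|z\|^2\le\operatorname{tr}\Psi+K^{1/4}\sqrt p,$$
$$\|\Psi^{-1}z\|_\infty^2\le C_1\log p,\qquad\|(\Psi^{-1}z)_S\|^2\le C_1s.$$
Under $\mathbb P_0$, $z\sim N(0,\Psi)$. Hence $\mathbb P_0(A)\to1$ for large $C_1$.

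The first condition has probability at most $e^{-3K}$ unless $|v-\sigma_0^2|\le\epsilon$. Assume this bound, and condition on a $\tilde y$ satisfying the first condition. Then $\|\tilde y\|/v\ge c\sqrt n$.

For $|J|=s$, project $(\Psi^{-1}z)_J$ onto the direction of $\Delta_J$. The Gaussian tail bound gives
$$\mathbb P(A\mid\tilde y)\le\exp\{-c(\sqrt n\|\Delta_J\|-C\sqrt K)_+^2\}.$$
For $J=S$, we may replace $K$ by $s$. This proves the first assertion and (A.2).

We have $\operatorname{tr}\Psi'\ge\operatorname{tr}\Psi-C$ and $\operatorname{tr}\Psi'^2\le\operatorname{tr}\Psi^2$. The Laplace transform of $\|z\|^2$ therefore gives, for $\lambda\ge0$,
$$\log\mathbb P(A\mid\tilde y)\le\lambda(K^{1/4}\sqrt p+C)+\lambda^2\operatorname{tr}\Psi^2-\frac{\lambda\|m\|^2}{1+C\lambda}.$$
Here $\|m\|^2=(1+o(1))n\|\Psi\Delta\|^2/\sigma_0^2$. Let $x^2$ be the minimum in (A.3), and take $\lambda=x/\sqrt{\operatorname{tr}\Psi^2}=o(1)$. The right side is then at most $-x^2+o(K)$. ∎

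From now on, $W_\Pi$ uses this event $A$.

**Lemma A.4 (lower bounds).** *With high probability:*

*(a) $M_\theta\ge e^{-\mathcal C-CN}$ for $\theta=(s/(p\log n),1)$.*

*(b) If $D\le K$, then $M_{\Pi^w}\ge e^{-H-D-o(K)}$ for some $w\in[p^{-3},1]$.*

*Proof.* (a) Consider the set
$$E=\big\{\|\beta_S-\beta_{0S}\|_\infty\le n^{-1/2},\ \|\delta\|_1\le n^{-1/2},\ 1\le\sigma^2/\sigma_0^2\le1+1/n\big\}.$$
Here $P(w_j\le x)=\{x/(1+x)\}^a$. All inactive $w_j$ are therefore at most $p^{-3}$ with probability at least $e^{-Cs}$. On that event, the constraint on $\delta$ holds with conditional probability tending to one.

Expressed in terms of $w$, the density of $\log w_j$ is $a\{w/(1+w)\}^a/(1+w)$. It is at least $ca$ for $n^{-3}\le w\le C$. Consequently the density of $\beta_j$ is at least $ca/|\beta_{0j}|$ within $n^{-1/2}$ of $\beta_{0j}$. Thus $\Pi_\theta(E)\ge e^{-\mathcal C-CN}$.

On $E$ we have $\|\Delta\|^2\le Cs/n$, so the mean and variance of $\log(f_0/f_{\beta,\sigma})$ are at most $Cs$. Jensen's inequality for the prior conditioned on $E$, followed by Chebyshev's inequality, proves (a).

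(b) Take $r=\min\{r_*,L/s,1-1/\log p\}$ and $t=r\sigma_0^2/\operatorname{tr}\Psi$. Then
$$D(r)\le D+o(K),\qquad s\le Q/t=L/r\le CK.$$
Let $B=[I_s,\Gamma]$ and $\tilde\Xi=[0,\Xi]$, and let $P$ be the projection onto $\ker B$.

If $\beta\sim N(0,tI)$, then $\alpha=B\beta\sim N(0,t\Lambda)$ is independent of $P\beta$. Given $\alpha$ and $X$,
$$y\sim N\big(X_S\alpha+\tilde\Xi B^\top\Lambda^{-1}\alpha,\ \sigma^2I+t\tilde\Xi P\tilde\Xi^\top\big).\tag{A.4}$$
Let $\tilde\Psi$ be the row covariance of $\tilde\Xi P$. Choose $\sigma^2=\sigma_0^2-t\operatorname{tr}\tilde\Psi$, which lies in $[\sigma_0^2/\log p,\sigma_0^2]$. The covariance in (A.4) is then $\sigma_0^2(I+F)$, where $F$ is a centered Gaussian Gram matrix and
$$\mathbb E\|F\|_F^2=(n^2+n)t^2\operatorname{tr}\tilde\Psi^2/\sigma_0^4\le(1+1/n)n^2r^2/p_*.$$

The Gaussian Poincaré inequality gives $\operatorname{Var}\|F\|_F\le Ct^2p=o(1)$. Chi-square tails on a net of the sphere give $\|F\|=O_P(\sqrt{n/p})$. The covariance term in the divergence from $N(X\beta_0,\sigma_0^2I)$ to (A.4) is therefore, w.h.p.,
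$$(1+o(1))\|F\|_F^2/4\le n^2r^2/(4p_*)+o(K).$$

Now restrict to the cube $\|\alpha-\beta_{0S}\|_\infty\le n^{-1/2}$, on which $\alpha^\top\Lambda^{-1}\alpha=(1+o(1))Q$. The $n\times s$ Gaussian matrices $X_S$ and $\tilde\Xi B^\top\Lambda^{-1/2}$ have norms at most $C\sqrt n$ w.h.p. The mean term in the divergence is thus at most
$$C(s+nQ)\le C(s+nK/p)=o(K).$$
By (A.1), minus the logarithm of the probability of the cube is at most
$$\tfrac s2\log(Cnt\lambda_+)+(1+o(1))\frac Q{2t}\le H+\frac L{2r}+o(K).$$

Jensen's inequality over the cube now gives $R(t,\sigma)\le H+D+o(K)$. Apply Lemma A.2. Finally, (A.1) gives $r\ge1/n$, so $w=t/\sigma^2\in[p^{-3},1]$. ∎

For the upper bounds, call a quantity *negligible* if it is $O(e^{-3K})$, uniformly over the priors considered. In particular, $p^Ce^{-cn^{\zeta/2}}$ is negligible. Put $\tau=2\epsilon/\sqrt s\asymp\sqrt{\log p/n}$, and define
$$T_1=\sum_{j\notin S}1\{|\beta_j|>\tau\},\qquad T_2=\sum_{j\notin S}\frac{|\beta_j|}{\tau}1\{|\beta_j|\le\tau\}.$$
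On $G$,
$$T_1<s,\qquad\|\delta\|_1\le\tau(s+T_2),\qquad\|\Delta\|^2\le2\epsilon^2+\tau^2T_2.\tag{A.5}$$

We condition on $\sigma$ and bound the integral defining $W_\Pi$ uniformly in $\sigma$. Write $\pi_1=\Pi(|\beta_1|>\tau\mid\sigma)$. Up to negligible terms, we may restrict to $G$ and assume
$$\frac{d_0}{4K}\le\sigma^2\le2\sigma_0^2,\qquad 0.3\,\Pi(\sigma^2w_1>\tau^2\mid\sigma)\le\pi_1\le\frac{10K}p.\tag{A.6}$$
The bounds on $\sigma^2$ follow from the inverse gamma tail and the definition of $G$. The lower bound on $\pi_1$ always holds. If its upper bound fails, then $\Pi(T_1<s\mid\sigma)\le e^{s-(p-s)\pi_1/2}$ is negligible.

**Lemma A.5 (heavy tails).** *Uniformly over NBP priors with $b\le n^{1-\zeta}$ and over $x\ge0$,*
$$W_\Pi(T_2\ge x)\le e^{-\mathcal C+Cs-x}+O(e^{-3K}).$$

*Proof.* Put $h=1/\mathsf B(a,b)$ and $\tilde h(w)=h\{w/(1+w)\}^a$. The function $\tilde h$ is increasing, and $\log w_j$ has density $\tilde h(w)(1+w)^{-b}\le h$.

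Let $x_0=\tau^2/\sigma^2$ and $x_1=n^{-1+\zeta}$. By (A.6), $c/n\le x_0\le n^{-1+\zeta/2}$. Since $(1+w)^{-b}\ge e^{-1}$ for $w\le x_1$,
$$c\,\tilde h(x_0)\log n\le\Pi(w_1>x_0)\le40K/p.$$
On the other hand,
$$\tfrac12\le\Pi(w_1\le x_0)\le\int_0^{x_0}\tilde h(w)\frac{dw}w\le\frac{(1+x_0)\tilde h(x_0)}a.$$
Hence $a\le CK/p$, and so $h=\tilde h(x_0)(1+1/x_0)^a\le2\tilde h(x_0)$. It follows that $\pi_1\ge ch\log n$.

Let $g$ be the density of $\beta_j$ given $\sigma$. The density of $\log\beta_j^2$ is a convolution with that of $\log w_j$, so it is at most $h$. Equivalently, $g(u)\le h/|u|$. Using $e^u\le1+2u$ on $[0,1]$, we obtain
$$Ee^{T_2-T_1}\le\exp\{(p-s)(4h-\pi_1/2)\}\le e^{-cph\log n}.$$
Therefore
$$\Pi(T_1<s,\ T_2\ge x\mid\sigma)\le e^{s-x-cph\log n}.\tag{A.7}$$

In particular, the part of $G$ with $T_2>4K$ is negligible. On the rest of $G$, (A.5) gives $\|\Gamma\delta\|\le CK\tau$, so $|\beta_j|\ge|\beta_{0j}|/2$ for every $j\in S$. For fixed $\delta$, integrating (A.2) over these values of $\beta_S$ gives at most
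$$e^{Cs}\prod_{j\in S}\frac h{\sqrt n|\beta_{0j}|}=e^{-\mathcal C+Cs}\Big(\frac{ph\log n}s\Big)^s.$$
Multiply by (A.7), and use $(k/s)^se^{-ck}\le e^{Cs}$ with $k=ph\log n$. ∎

**Lemma A.6 (light tails).** *The following hold uniformly over ridge priors and NBP priors with $b>n^{1-\zeta}$.*

*(a) $W_\Pi(\|\beta\|_\infty>n^{-1/2+2\zeta})$ is negligible.*

*(b) $W_\Pi\le e^{-H-\min(D,3K)+o(K)}+O(e^{-3K})$.*

*(c) If $D\le K$, then for each $\eta>0$ there is $c_\eta>0$ such that*
$$W_\Pi\Big(\Big|\frac{\Delta^\top\Psi\Delta}{\sigma_0^2r_*}-1\Big|>\eta\Big)\le e^{-H-(1+c_\eta)D+o(K)}+O(e^{-3K}).$$

*Proof.* *Step 1: all prior variances are small.* Put $u_j=\sigma^2w_j$ and $\bar u=n^{-1+2\zeta}$. For a ridge prior, (A.6) gives $u_j\le\tau^2$. For an NBP prior, the gamma tail bound gives the following, except with negligible probability.

- If $a\ge n^{\zeta/2}$, all $w_j$ lie in $[a/(2b),2a/b]$. Then (A.6) forces $\sigma^2a/(2b)\le\tau^2$, so $u_j\le4\tau^2$.
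- If $a<n^{\zeta/2}$, all $w_j$ are at most $4n^{\zeta/2}/b$.

In every case we may replace $u_j$ by $\min(u_j,\bar u)$ at negligible cost. Part (a) follows from the Gaussian tail bound.

After this replacement, put $t=Eu_1$ and $r=t\operatorname{tr}\Psi/\sigma_0^2$. These depend only on $\Pi$ and $\sigma$. Let $\gamma_j$ be the columns of $[I_s,\Gamma]$. Given $u$, the vector $\alpha$ is centered Gaussian with covariance $V_u=\sum_ju_j\gamma_j\gamma_j^\top$, and $EV_u=t\Lambda$.

*Step 2: small $t$ cannot produce the signal.* Suppose $t\lambda_+\le n^{-1+4\zeta}$. The conditional variance of $\alpha$ in the direction of $\beta_{0S}$ is a sum of independent terms bounded by $C\bar u$. By Bernstein's inequality, it is at most $2n^{-1+4\zeta}$, except with negligible probability.

Since $\|\beta_0\|^2\ge n^{-1+7\zeta-o(1)}$, the event $\|\alpha-\beta_{0S}\|\le\epsilon$ is negligible, and hence so is $G$. We may therefore assume $t\lambda_+>n^{-1+4\zeta}$. This implies
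$$t\lambda_-\ge n^\zeta\bar u,\qquad pt\ge cn^{2\zeta}\bar u.\tag{A.8}$$

*Step 3: concentration.* Apply the Chernoff inequality to $(t\Lambda)^{-1/2}V_u(t\Lambda)^{-1/2}$. By (A.8), except with negligible probability,
$$(1-n^{-\zeta/4})t\Lambda\preceq V_u\preceq(1+n^{-\zeta/4})t\Lambda.\tag{A.9}$$

Let $\Phi$ be the inactive block of $\Psi$ or of $\Psi^2$. The scalar Chernoff inequality gives $\sum_{j\notin S}\Phi_{jj}u_j=(1+O(n^{-\zeta/4}))\,t\operatorname{tr}\Phi$. Given $u$, the form $\delta^\top\Phi\delta$ is a weighted chi-square with this mean and with weights at most $C\bar u$. It therefore satisfies the same estimate, again except with negligible probability.

On $G$ we have $\|\Delta_S\|^2\le\epsilon^2=o(pt)$. Thus we may assume
$$\Delta^\top\Psi\Delta=(1+o(1))r\sigma_0^2,\qquad\|\Psi\Delta\|^2=(1+o(1))\,t\operatorname{tr}\Psi^2.\tag{A.10}$$
The constraint on $v$ in $G$ now forces $r\le1+o(1)$.

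*Step 4: the cost of the signal.* The ball $\|\alpha-\beta_{0S}\|\le\epsilon$ has volume at most $(C\epsilon/\sqrt s)^s=n^{-s/2+o(s)}$. Put $k=Q/t=L/r$. By (A.1) and (A.9), the conditional density of $\alpha$ on this ball is at most
$$(t\lambda_-)^{-s/2}e^{-(1-o(1))k/2}=n^{s\kappa+o(s)}(k/s)^{s/2}e^{-(1-o(1))k/2}.$$
Moreover, $(k/s)^{s/2}\le\exp\{o(K)+k/(2\log p)\}$. The probability of the ball is therefore at most
$$\exp\{-H-(1-o(1))L/(2r)+o(K)\}.$$

Multiply by the bound (A.3), evaluated using (A.10). Up to negligible terms, the conditional contribution to $W_\Pi$ is at most
$$\exp\{-H-\min(D(r),3K)+o(K)\}.\tag{A.11}$$
Since $r\le1+o(1)$, we have $D(r)\ge(1-o(1))D$. This proves (b).

For (c), if $|r/r_*-1|\le\eta/2$, the event is negligible by (A.10). Otherwise $D(r)\ge(1+c_\eta)D$, with $c_\eta\le1$. Indeed, when $r_*<1$,
$$D(r)/D=\tfrac23(r_*/r)+\tfrac13(r/r_*)^2.$$
When $r_*=1$, we have $D\le3L/4$ and $D(r)-D\ge(L/4)(2/r-3+r^2)$ for $r\le1$. Now apply (A.11). ∎

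### A.4 Proofs for Gaussian Designs

**Proof of Theorem 4.1.** Lemma A.4(a) and (2.2) give
$$M_{\hat\theta}\ge e^{-\mathcal C-CN}\ge e^{-2K}\quad\text{w.h.p.}\tag{A.12}$$
By Lemma A.1, any set with uniformly negligible $W_\Pi$ has vanishing posterior probability. In particular, $G$ holds a posteriori.

Under $\mathbb P_{\beta,\sigma}$, both $\|U\Delta\|^2/(\Delta^\top\Psi\Delta)$ and $\|y-X\beta\|^2/\sigma^2$ are $\chi^2_n$ variables. Deviations of more than $C\sqrt{nK}$ from $n$ are negligible. Hence, a posteriori,
$$\|X(\beta-\beta_0)\|^2=(1+o(1))n\Delta^\top\Psi\Delta,\qquad\|y-X\beta\|^2=(1+o(1))n\sigma^2.\tag{A.13}$$

(i) By Lemma A.6(b), the light-tailed priors satisfy $W_\Pi\le e^{-\mathcal C-cK}$. Since $N=o(K)$, Lemmas A.1 and A.5 together with (A.12) give $T_2\le C'N$ a posteriori, for a large constant $C'$. By (A.5),
$$\|\Delta\|^2\le CN\log p/n,\qquad\|\delta\|_1\le CN\sqrt{\log p/n}.$$
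The first two claims follow from (A.13) and the definition of $G$.

Under the additional hypotheses, $N\le2s$. Splitting $\delta$ into blocks of $s$ entries of decreasing magnitude gives
$$\|\Gamma\delta\|\le C\big(\|\delta\|+\|\delta\|_1/\sqrt s\big)\le C\sqrt{K/n}.$$
Since $\beta_S-\beta_{0S}=\Delta_S-\Gamma\delta$, the $\ell_2$ and $\ell_1$ bounds follow.

(ii) Ridge priors are limits of NBP priors, so Lemma A.4(b) gives $M_{\hat\theta}\ge e^{-H-D-o(K)}$ w.h.p. Lemma A.5 with $x=0$ shows that every heavy-tailed prior has $W_\Pi\le e^{-H-D-cK}$. Lemmas A.1 and A.6(a) therefore give, a posteriori,
$$\|\beta\|_\infty\le n^{-1/2+2\zeta}\le n^{-\zeta}\min_{j\in S}|\beta_{0j}|.$$

(iii) Repeat the proof of (ii) using Lemma A.6(c). Since $D\ge cK$, the ratio $\Delta^\top\Psi\Delta/(\sigma_0^2r_*)$ is a posteriori arbitrarily close to one. The three claims follow from (A.13) and the constraint $\sigma^2+\Delta^\top\Psi\Delta=\sigma_0^2+o(1)$ in $G$.

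(iv) The lower bound (A.12) uses $b=1$ and remains valid. Since $\sqrt n\le n^{1-\zeta}$, the restricted form of Lemma A.1 involves only priors covered by Lemma A.5. The proof of (i) then needs no hypothesis on $D$. ∎

**Proof of Theorem 4.2.** By Lemma A.4(b), $M_{\hat\Pi}\ge e^{-H-D-o(K)}$ w.h.p. Let $E$ be the set on which $|\beta_j|\ge|\beta_{0j}|/2$ for all $j$ in some $J\subset S$ with $|J|\ge(1-\eta)s$.

Fix a mixture component of a prior in $\mathcal Q$. As in (A.6), its contribution to $W_\Pi(E)$ is negligible unless $\pi_1\le10K/p$. In that case, unimodality bounds the density of $\beta_j$ by $10K/(p|x|)$ at every $x$ with $|x|\ge2\tau$.

Integrate (A.2) over $\beta_J$, and sum over the at most $2^s$ choices of $J$. This gives
$$W_\Pi(E)\le\exp\big[-(1-\eta)\{s\log(p/s)+H\}+o(K)\big]+O(e^{-3K}).$$
For sufficiently small $\eta$, the right side is at most $e^{-H-D-cK}$. Markov's inequality, applied to the sum over the $e^{o(K)}$ priors in $\mathcal Q$, yields $\hat\Pi(E\mid y)\to0$ in probability. ∎
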